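# Gaussian Process Optimization with as Few Batches as a Clairvoyant

Claude

*Autonomous unpublished manuscript*

## Abstract

Batched Gaussian process (GP) optimization needs a rule for deciding when to stop and wait for feedback. Existing adaptive rules stop when the posterior variance has drifted. They can use about $\gamma_T$ batches, where $\gamma_T$ is the maximal information gain, even when one or two would suffice.

We give a rule that competes with the best schedule on every sequence of decision sets. Suppose that some policy, knowing the whole sequence, has worst-case regret $R$ with $B$ batches. Our algorithm, Debt-UCB, sees the sets one at a time. Given a regret budget of $\widetilde O(\sqrt{B\gamma_T}\,R+\sqrt{\gamma_TT})$, it meets this budget and uses at most $2B$ batches. We prove that no online policy can improve the factor $\sqrt{B\gamma_T}$ by more than logarithms. With the smaller budget $\widetilde O(\sqrt{\gamma_TT})$, the algorithm uses $O(S\log\log T)$ batches whenever the sets come from $S$ unknown distributions in arbitrary order. It runs in near-linear time when $\gamma_T$ is polylogarithmic.

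## 1 Introduction

In GP optimization, a learner maximizes an unknown function $f$ through noisy evaluations. We allow the available candidates to change over time, as they do when each decision has a context. At step $t$:

1. the learner is shown a decision set $\mathcal A_t$ and selects $x_t\in\mathcal A_t$;
2. an evaluation of $f(x_t)$ is started;
3. the learner either continues, or *closes the batch* and collects all pending feedback.

A fixed decision set is a special case. The learner wants low regret and few batches, since each closing means waiting for experiments to finish.

**Adaptive batching.** The standard approach keeps the current posterior variance within a constant factor of its value at the start of the batch. This is done by determinant doubling (Abbasi-Yadkori et al., 2011), by adaptive GP-BUCB (Desautels et al., 2014), and by BBKB (Calandriello et al., 2020). With $A$ candidates, BBKB has regret $\widetilde O(\gamma_T\sqrt T)$, uses $\widetilde O(\gamma_T)$ batches, and runs in time $\widetilde O(TA\gamma_T^2+T\gamma_T^3)$.

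Calandriello et al. observe that their rule is not optimal and propose a more local variance test. This raises the question of what an optimal rule would be. Even an exact variance test is far from optimal. Suppose the decision sets are the singletons $\{e_1\},\dots,\{e_d\}$, each shown $T/d$ times. The test closes $\Omega(d\log(T/d))$ batches, although there is nothing to decide.

**State of the art.** Better schedules are known for particular classes of problems. For a fixed decision set, $O(\log\log T)$ batches give regret $\widetilde O(\sqrt{\gamma_TT})$, which is near-optimal for standard kernels (Li and Scarlett, 2022; Vakili et al., 2022; Ma et al., 2026). Ren et al. (2024) give gap-dependent batch counts for fixed sets with a linear kernel.

For changing sets with a linear kernel, Ruan et al. (2021) identify two extremes. Independent, identically distributed sets need $O(\log\log T)$ batches, while worst-case sets need about $d\log T$ policy switches. Yu and Oh (2026) obtain faster algorithms in the first case by allowing reward-free updates inside a batch, as we do. In a nonparametric model, Jiang and Ma (2025) compare batched policies with an oracle that knows a margin parameter. To our knowledge, no earlier rule competes with the best policy for each individual sequence.

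**Contributions.** We introduce Debt-UCB, whose only tuning parameter is a regret budget.

- On every sequence it uses at most twice as many batches as any clairvoyant policy, at a regret factor of $\widetilde O(\sqrt{B\gamma_T})$. At a factor of $\widetilde O(B^3\sqrt{\gamma_T})$ it uses no more batches than that policy (Theorem 2).
- The factor $\sqrt{B\gamma_T}$ is optimal in both parameters, up to logarithms (Theorem 3).
- One tuning gives regret $\widetilde O(\sqrt{\gamma_TT})$ on all sequences, with a batch count that interpolates between the two extremes above (Theorem 4).
- The runtime matches the bound for BBKB stated above (Theorem 1).

The sharp factor requires a tool of independent interest. We correct the posterior mean so that its confidence radius stays polylogarithmic, however many times the data are reused (Lemma 3).

## 2 Preliminaries

**Setting.** The kernel $k$ on $\mathcal X$ has feature map $\phi$, reproducing kernel Hilbert space $\mathcal H$, and $k(x,x)\le1$. We assume $\|f\|\le1$ and $T\ge4$. The feedback is $y_t=f(x_t)+\eta_t$, with independent $\eta_t\sim\mathcal N(0,1)$. The sets $\mathcal A_1,\dots,\mathcal A_T\subseteq\mathcal X$ have at most $A$ elements each. They are fixed in advance and otherwise arbitrary. The gap and the regret are
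$$\Delta_t(x)=\max_{x'\in\mathcal A_t}f(x')-f(x),\qquad R_T=\sum_{t=1}^T\Delta_t(x_t).$$

We write $N$ for the number of batches and $0=t_0<\dots<t_N=T$ for their endpoints. In batch $j$, feedback is available up to step $\mathrm{fb}(t)=t_{j-1}$. The notation $\widetilde O$ hides powers of $\log(TA/\delta)$, where $\delta\in(0,1)$ is a confidence parameter.

**The benchmark.** An *online* policy sees $\mathcal A_t$ only at step $t$. A *clairvoyant* policy knows all the sets from the start, but does not know $f$. It may randomize, close batches adaptively, and use unlimited computation.

We call $(B,R)$ *attainable* on a sequence if some clairvoyant policy has expected regret at most $R$ and an expected number of batches at most $B$, for every function in the unit ball of $\mathcal H$. Here $B$ is a positive integer.

**Exact and sparse posteriors.** Let $\Phi_t$ have rows $\phi(x_1),\dots,\phi(x_t)$, and write $\|z\|_V^2=\langle z,Vz\rangle$. Set
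$$V_t=I+\Phi_t^\top\Phi_t,\qquad \sigma_t(x)=\|\phi(x)\|_{V_t^{-1}},\qquad \gamma_T=\sup_{x_1,\dots,x_T}\tfrac12\ln\det V_T.$$
The learner knows a number $\Gamma$ with $\max\{1,4\gamma_T\}\le\Gamma\le2T$. Since $\det V_T=\prod_t(1+\sigma_{t-1}^2(x_t))$ (Srinivas et al., 2010),
$$\ln\det V_T\le\Gamma/2,\qquad \sum_t\sigma_{t-1}^2(x_t)\le\Gamma.\tag{1}$$

A *dictionary* at time $\tau$ is a subset of $x_1,\dots,x_\tau$. Let $\Pi_\tau$ project onto the span of its features. The sparse approximation of Calandriello et al. (2019) replaces $V_\tau$ by
$$\widetilde V_\tau=I+\Pi_\tau\Phi_\tau^\top\Phi_\tau\Pi_\tau.$$

**Controlling variance drift.** The rule of BBKB rests on the following bound. We use it only to schedule computation.

**Proposition 1** (Calandriello et al., 2020, Lem. 4)**.** *For $\tau\le t$ and all $x$,*
$$\sigma_t^2(x)\le\sigma_\tau^2(x)\le\Big(1+\sum_{\tau<s\le t}\sigma_\tau^2(x_s)\Big)\sigma_t^2(x).$$

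## 3 Competitive Batch GP Optimization

### 3.1 The algorithm

Fix the following parameters, all at most polylogarithmic except $M$:
$$\rho=5,\qquad q=8\ln(T^2/\delta),\qquad L=2\lceil\log_2T\rceil+4,$$
$$M=(L+1)TA,\qquad b=4\sqrt{L\ln(8ML/\delta)},\qquad \beta=2bL+2.$$

**The corrected mean.** The algorithm draws independent $\xi_1,\dots,\xi_L\sim\mathcal N(0,I_T)$, with average $\bar\xi$. For each *level* $1\le i<L$, it sets $\nu_i=\sqrt L(\xi_i-\xi_{i+1})$ and keeps a vector $r_i\in\mathbb R^T$, initially zero. It uses the feedback only through
$$\tilde y=y+\sqrt L(\xi_1-\bar\xi)-\sum_{i<L}r_i.$$
With $\Phi,\Pi,\widetilde V$ taken at time $\mathrm{fb}(t)$, its mean is
$$\mu(x)=\langle\phi(x),\widetilde V^{-1}\Pi\Phi^\top\tilde y_{1:\mathrm{fb}(t)}\rangle.$$

The vectors $r_i$ change only through the following routine.

> **Check**$(a)$. For each level $i$, while $|\langle a,\nu_i-r_i\rangle|>2b$, make a *repair*: add $b\,\mathrm{sign}(\langle a,\nu_i-r_i\rangle)\,a$ to $r_i$.

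To compare $x$ and $x'$, let $z=\phi(x)-\phi(x')$ and
$$a(x,x')=\Phi\Pi\widetilde V^{-1}z\,/\,\|z\|_{\widetilde V^{-1}},$$
padded with zeros to length $T$. We set it to zero if $z=0$. Its norm is at most one, because $\Pi\Phi^\top\Phi\Pi\preceq\widetilde V$.

**Algorithm 1 (Debt-UCB).** The input is a budget $C\ge\beta\sqrt{\Gamma T}$. Set $\alpha=C/\Gamma$, $j=1$ and $\tau=0$. Start with zero debt and an empty dictionary, and break ties in a fixed order. For $t=1,\dots,T$:

1. Let $\hat x$ maximize $\mu$ on $\mathcal A_t$, and call Check$(a(x,\hat x))$ for every $x\in\mathcal A_t$. Repeat this *sweep* until it makes no repair. Denote the final mean by $\mu_t$ and the final *leader* by $\hat x_t$.
2. For $x\in\mathcal A_t$, compute $\hat\Delta_t(x)=\mu_t(\hat x_t)-\mu_t(x)$ and
$$\tilde\sigma_t(x)=\sqrt3\,\|\phi(x)\|_{\widetilde V_\tau^{-1}},\qquad w_t(x)=\sqrt3\,\|\phi(x)-\phi(\hat x_t)\|_{\widetilde V_{\mathrm{fb}(t)}^{-1}}.$$
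3. Select $x_t\in\arg\max_{x\in\mathcal A_t}\ \mu_t(x)+\alpha\tilde\sigma_t^2(x)$.
4. Let the *challenger* $x_t^\circ$ attain
$$g_t=\max_{x\in\mathcal A_t}\ 2\beta w_t(x)-\hat\Delta_t(x),$$
and write $w_t=w_t(x_t^\circ)$.
5. Call the step *stale* if $w_t>2\rho\,(\tilde\sigma_t(x_t^\circ)+\tilde\sigma_t(\hat x_t))$. If it is stale, add $g_t$ to the debt.
6. If the debt exceeds $C/(jL)$, close the batch, reset the debt, and increase $j$.
7. If the batch was closed or $\sum_{\tau<s\le t}\tilde\sigma_s^2(x_s)>1$, *resparsify*. Set $\tau=t$ and draw a new dictionary, including each $x_s$, $s\le t$, independently with probability $p_s=\min\{1,q\tilde\sigma_s^2(x_s)\}$.

Debt grows only when the leader is in doubt and the pending feedback would substantially reduce that doubt.

The algorithm borrows several ideas. Step 7 follows BBKB. The leader and challenger come from best-arm identification (Xu et al., 2018). The variance bonus is a greedy version of the log-determinant barrier of Foster et al. (2020). Accumulating a delay cost up to a threshold is the classical strategy for TCP acknowledgment (Dooly et al., 2001).

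### 3.2 Computational analysis

**Theorem 1.** *With probability at least $1-3\delta$, every dictionary has size $O(q\Gamma)$, there are $O(\Gamma)$ resparsifications, and Debt-UCB uses $\widetilde O(TA\Gamma^2+T\Gamma^3)$ arithmetic operations and kernel evaluations.*

Resparsification needs no feedback. It can therefore happen much more often than batches are closed.

### 3.3 Regret and batch analysis

**Theorem 2.** *Fix any sequence, any $\|f\|\le1$, and any $C\ge\beta\sqrt{\Gamma T}$. With probability at least $1-3\delta$, Debt-UCB satisfies both of the following.*

1. *$R_T\le13\rho^2C$ and $N\le1+\Gamma/2$.*
2. *Let $(B,R)$ be attainable on the sequence, let $n\ge B$ be an integer, and set $\varepsilon=(n-B+1)/n$. If*
$$C\ge1600\rho^2L\beta\,\varepsilon^{-5/2}\sqrt{n\Gamma}\,R,$$
*then $N\le n$.*

Taking $n=2B$ and $n=B$, suitable budgets give respectively
$$N\le2B\quad\text{with}\quad R_T=\widetilde O\big(\sqrt{B\Gamma}\,R+\sqrt{\Gamma T}\big),$$
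$$N\le B\quad\text{with}\quad R_T=\widetilde O\big(B^3\sqrt{\Gamma}\,R+\sqrt{\Gamma T}\big).$$
The first bound cannot be improved.

**Theorem 3.** *Let $2\le B\le n\le d/5$, and let $T$ exceed a suitable fixed polynomial in $d$. Consider the linear kernel on the unit ball of $\mathbb R^{d+1}$. There are $R=\Theta(\sqrt{dT})$ and a finite family of instances with $A=O(d^2)$ such that:*

1. *$(B,R)$ is attainable on the sequence of every instance;*
2. *any online policy using at most $n$ batches in expectation on each instance has, on some instance,*
$$\mathbb E R_T\ge\frac{B-1}{1400}\sqrt{\frac{d}{n\ln T}}\;R.$$

Here one can take $\Gamma=O(d\log T)$. With $n=2B$ the lower bound is $\widetilde\Omega(\sqrt{B\Gamma})R$, for every $2\le B\le d/10$.

**Discussion.** Theorem 2 holds simultaneously for all attainable pairs, and the algorithm is told only $C$. Any structure that lets a policy work with few batches is thus exploited without being specified. To bound the batch count on a new class of problems, it suffices to exhibit a clairvoyant policy, however inefficient.

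We do not know the best power of $B$ when exactly $B$ batches are allowed. Our confidence bound also uses that the noise is Gaussian with known variance and that the sets do not react to the feedback.

**Proof sketch.** The first ingredient is accuracy.

**Lemma 1.** *With probability at least $1-3\delta$, for all $t$ and $x\in\mathcal A_t$:*

- *(a) $\sigma_{t-1}(x)\le\tilde\sigma_t(x)\le\rho\,\sigma_{t-1}(x)$;*
- *(b) $w_t(x)\le\rho\,\|\phi(x)-\phi(\hat x_t)\|_{V_{\mathrm{fb}(t)}^{-1}}$;*
- *(c) $|f(\hat x_t)-f(x)-\hat\Delta_t(x)|\le\beta w_t(x)$;*
- *(d) every dictionary has size at most $2q\rho^2\Gamma$, and there are at most $LT$ repairs.*

The usual self-normalized bound would give (c) with $\beta$ of order $\sqrt\Gamma$. We instead split the noise into $L$ independent copies, as in data fission (Leiner et al., 2021). All copies but the first affect the run only through repairs, and we show that the number of repairs halves from one level to the next. The last copy then has no effect on the run, and the corrected mean stays close to the estimate based on it.

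Counting rare corrections is a known device in private and adaptive data analysis (Hardt and Rothblum, 2010; Dwork et al., 2015). Jin (2026) uses repair sequences in linear bandits. We have not seen the halving argument elsewhere.

The second ingredient says that the algorithm explores nearly everything a low-regret policy could. For a decision set $\mathcal A$, with gaps $\Delta$ computed in that set, define
$$\psi_t(\mathcal A)=\max_{x\in\mathcal A}\big[\sigma_t^2(x)-2\Delta(x)/\alpha\big]\in[0,1].$$

**Lemma 2.** *On the event of Lemma 1, $\sum_t\psi_{t-1}(\mathcal A_t)\le13\rho^2\Gamma$.*

We now run the clairvoyant policy on the shrunken function $f/K$. If Debt-UCB closes too many batches, the clairvoyant is likely to pass through one of them without closing. The debt of that batch yields a direction $v$ such that no choices are good for both $f+v$ and $f-v$. By Lemma 2, the clairvoyant cannot yet distinguish $(f+v)/K$ from $(f-v)/K$ when $K$ is about $\sqrt{\Gamma/B}$. Its regret must then exceed $R$ on one of them.

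## 4 Extensions

**Sets drawn from a few sources.** For stochastic sequences, Lemma 2 gives a batch bound without the regret factor of Theorem 2.

**Theorem 4.** *Let $C=c\,\beta L^2\ln(T/\delta)\sqrt{\Gamma T}$ for a sufficiently large absolute constant $c$. Suppose the sets are drawn independently, with $\mathcal A_t\sim\mathcal D_{i(t)}$ for arbitrary fixed labels $i(t)\in\{1,\dots,S\}$. With probability at least $1-5\delta$,*
$$R_T=\widetilde O(\sqrt{\Gamma T}),\qquad N\le\min\big\{1+\Gamma/2,\ 2S(1+\lceil\log_2\log_2T\rceil)\big\}.$$

The algorithm does not know $S$, the labels, or the distributions. The theorem covers distribution shifts, periodic sequences and interleaved populations. For a fixed decision set it gives regret $\widetilde O(\sqrt{\Gamma T})$ with $O(\log\log T)$ batches.

**Other uses of the corrected mean.** Lemma 3 below makes no assumption on the selection rule or on how often feedback is collected. It requires only that the feedback be used through $\tilde y$. This restriction is why it does not conflict with the lower bound of Lattimore (2023), where the design may depend on the raw feedback.

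## A Controlling the posterior

### A.1 Preliminary results

We use two standard inequalities.

*Gaussian concentration* (Boucheron et al., 2013, Ch. 10). Let $F$ be a $\lambda$-Lipschitz function of a standard Gaussian vector with $\mathbb P(F\le0)\ge1/2$. Then $\mathbb P(F\ge u)\le e^{-u^2/(2\lambda^2)}$ for $u>0$.

*Matrix Chernoff* (Tropp, 2012). Let $Y$ be a sum of independent positive semidefinite matrices of dimension at most $T$, each of norm at most $1/q$, with $\mathbb EY=I$. Then $\mathbb P(Y\not\succeq I/2)\le Te^{-q/8}$.

### A.2 The corrected mean

Define $\eta^{(i)}=\eta+\sqrt L(\xi_i-\bar\xi)$. These vectors are jointly Gaussian, with
$$\mathrm{Cov}(\eta^{(i)},\eta^{(l)})=I+L(\mathbf 1\{i=l\}-1/L)I=L\,\mathbf 1\{i=l\}I.$$
They are therefore independent. Moreover, $\nu_i=\eta^{(i)}-\eta^{(i+1)}$.

**Lemma 3.** *Consider any procedure that calls Check on vectors of norm at most one. Suppose each call is determined by $\eta^{(1)}$ and the repairs made so far. With probability at least $1-\delta$, there are at most $LT$ repairs in total, and immediately after each of the first $M$ calls Check$(a)$,*
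$$\Big|\Big\langle a,\ \eta^{(1)}-\sum_{i<L}r_i\Big\rangle\Big|\le2bL.$$

*Proof.* Put $X=8ML/\delta$, so that $b^2=16L\ln X$.

**Counting repairs.** For a list of calls, let
$$\mathcal K=\{\zeta\in\mathbb R^T:|\langle a,\zeta\rangle|\le b\text{ for every call }a\}.$$
Fix $\zeta\in\mathcal K$. At a repair of level $i$ with sign $s$, we have $s\langle a,\nu_i-r_i-\zeta\rangle>b$. The repair therefore decreases $\|\nu_i-r_i-\zeta\|^2$ by at least $2b^2-b^2$. Hence
$$\#\{\text{repairs at level }i\}\le\mathrm{dist}(\nu_i,\mathcal K)^2/b^2.\tag{2}$$

Except with probability $2TLX^{-4}\le\delta/4$, every coordinate of every $\nu_i$ is at most $b$ in absolute value. Since $0\in\mathcal K$, there are then at most $LT$ repairs, whatever the calls.

**Replaying the run.** From now on, stop after $M$ calls. Let $U_i$ be the number of repairs at levels $i$ and above. Their *record* lists the call index, level and sign of each such repair. There are at most $(2ML)^u$ records of length $u$.

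Given $\eta^{(1)},\dots,\eta^{(i)}$ and any record, define a replay of the procedure. It computes the repairs at levels below $i$ from $\nu_1,\dots,\nu_{i-1}$, and reads the other repairs from the record. For a fixed record, the resulting list of calls is independent of $\eta^{(i+1)},\dots,\eta^{(L)}$. For the true record, it is the true list.

**Halving.** Fix $i\le L-2$, the first $i$ copies, and a record of length $u$. Let $\mathcal K$ be defined by the replay, and set
$$F=\Big(\sum_{l=i+1}^{L-1}\mathrm{dist}(\nu_l,\mathcal K)^2\Big)^{1/2}.$$
This is a $2\sqrt L$-Lipschitz function of the standard Gaussian vector $(\eta^{(l)}/\sqrt L)_{l>i}$. It vanishes with probability at least $1-2MLX^{-4}\ge1/2$. Gaussian concentration gives
$$\mathbb P\big(F^2\ge b^2(u+1)/2\big)\le X^{-(u+1)}.$$

If $U_i=u$ and $U_{i+1}>u/2$, then by (2) this event occurs for the true record. A union bound over records gives
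$$\mathbb P(U_{i+1}>U_i/2)\le\sum_{u\ge0}(2ML)^uX^{-(u+1)}\le2/X.$$
Except with further probability $2L/X\le\delta/4$, the count halves at every level. Then $U_{L-1}\le LT/2^{L-2}<1$, so $U_{L-1}=0$.

**Accuracy.** The true calls now coincide with the replay from the first $L-1$ copies and the empty record. That replay is independent of $\eta^{(L)}$. Except with probability $2MX^{-8}\le\delta/4$, all its calls satisfy $|\langle a,\eta^{(L)}\rangle|\le b$. Finally,
$$\eta^{(1)}-\sum_{i<L}r_i=\eta^{(L)}+\sum_{i<L}(\nu_i-r_i),$$
and Check$(a)$ ends with $|\langle a,\nu_i-r_i\rangle|\le2b$ at every level. ∎

### A.3 Proof of Lemma 1

**Dictionaries.** We show by induction that every resparsification gives
$$\|\Phi_\tau(I-\Pi_\tau)\|\le1.\tag{3}$$

Under (3), $\|\Phi_\tau z\|$ and $\|\Phi_\tau\Pi_\tau z\|$ differ by at most $\|z\|$. Hence $V_\tau/3\preceq\widetilde V_\tau\preceq3V_\tau$. This gives (b), because every closing triggers a resparsification. It also gives $\sigma_\tau^2\le\tilde\sigma_t^2\le9\sigma_\tau^2$ until the next resparsification. By step 7, $\sum_{\tau<s<t}\sigma_\tau^2(x_s)\le1$. Proposition 1 then yields $\sigma_{t-1}^2\le\tilde\sigma_t^2\le18\sigma_{t-1}^2$, which gives (a).

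Now consider a resparsification at time $\tau$, with (3) valid at all earlier ones. Let $\chi_s$ indicate that $x_s$ is included, and set
$$\widehat V=I+\sum_{s\le\tau}\frac{\chi_s}{p_s}\phi(x_s)\phi(x_s)^\top,$$
omitting zero features. Conjugate by $V_\tau^{-1/2}$ and restrict to the span of the features. The mean is $I$. Each random summand has norm at most $\sigma_\tau^2(x_s)/(q\tilde\sigma_s^2(x_s))\le1/q$, and deterministic summands can be split into pieces of that size.

Matrix Chernoff gives $\widehat V\succeq V_\tau/2$, except with probability $\delta/T$. For $z$ orthogonal to the dictionary this reads $\|z\|^2\ge(\|z\|^2+\|\Phi_\tau z\|^2)/2$, which is (3).

By (1) and (a), the expected dictionary size is at most $q\rho^2\Gamma$. The scalar Chernoff bound shows that the size exceeds $2q\rho^2\Gamma$ with probability at most $\delta/T$. Over all resparsifications, the failure probability is at most $2\delta$.

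**Means.** Fix in advance the uniform variables used to sample dictionaries. The calls of Debt-UCB then satisfy the hypothesis of Lemma 3. On its event there are at most $T+LT$ sweeps, and so at most $M$ calls. The last sweep of a step makes no repair, so all its guarantees concern the same mean $\mu_t$.

Let $z=\phi(x)-\phi(\hat x_t)$ and $a=a(x,\hat x_t)$. With all operators taken at time $\mathrm{fb}(t)$,
$$\langle z,\mu_t-f\rangle=\|z\|_{\widetilde V^{-1}}\Big\langle a,\ \eta^{(1)}-\sum_ir_i+\Phi(I-\Pi)f\Big\rangle-\langle z,\widetilde V^{-1}f\rangle.$$
By Lemma 3 and (3), its absolute value is at most $(2bL+2)\|z\|_{\widetilde V^{-1}}\le\beta w_t(x)$. This proves (c). ∎

## B Proofs from Section 3

In B.1–B.3 we work on the event of Lemma 1.

### B.1 Regret analysis (Theorem 2, part 1, and Lemma 2)

**Lemma 4.** *For every $t$ and $x\in\mathcal A_t$:*

- *(a) $0\le g_t\le2\beta w_t$ and $\Delta_t(\hat x_t)+\Delta_t(x_t^\circ)\le3\beta w_t$;*
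- *(b) $\Delta_t(x_t)\le g_t+\frac32\alpha\tilde\sigma_t^2(x_t)$;*
- *(c) $\alpha\tilde\sigma_t^2(x)\le\alpha\tilde\sigma_t^2(x_t)+2\Delta_t(x)+g_t$;*
- *(d) if the step is not stale, $g_t\le2\alpha\tilde\sigma_t^2(x_t)+8\rho^2C/T$.*

*Proof.* Taking $x=\hat x_t$ in the definition shows $g_t\ge0$. The definition also gives $\beta w_t(x)\le(g_t+\hat\Delta_t(x))/2$. By Lemma 1(c),
$$\tfrac12\hat\Delta_t(x)-\tfrac12g_t\le f(\hat x_t)-f(x)\le\tfrac32\hat\Delta_t(x)+\tfrac12g_t.$$
It follows that
$$\Delta_t(\hat x_t)\le\tfrac12g_t,\qquad \Delta_t(x)\le g_t+\tfrac32\hat\Delta_t(x),\qquad \hat\Delta_t(x)\le2\Delta_t(x)+g_t.\tag{4}$$
Since $g_t+\hat\Delta_t(x_t^\circ)=2\beta w_t$, we obtain (a).

The selection rule gives
$$\alpha\tilde\sigma_t^2(x)+\hat\Delta_t(x_t)\le\alpha\tilde\sigma_t^2(x_t)+\hat\Delta_t(x).\tag{5}$$
Together with (4), this gives (c). Taking $x=\hat x_t$ in (5) gives $\hat\Delta_t(x_t)\le\alpha\tilde\sigma_t^2(x_t)$, and hence (b).

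At a step that is not stale, the inequality $4\rho\beta s\le\alpha s^2+4\rho^2\beta^2/\alpha$ yields
$$g_t\le\alpha\tilde\sigma_t^2(x_t^\circ)-\hat\Delta_t(x_t^\circ)+\alpha\tilde\sigma_t^2(\hat x_t)+8\rho^2\beta^2/\alpha.$$
Apply (5) twice and use $\beta^2/\alpha\le C/T$ to obtain (d). ∎

**Closing steps.** Put $z_t=\phi(x_t^\circ)-\phi(\hat x_t)$. At a stale step of batch $j$, Lemma 1 and the triangle inequality give
$$\|z_t\|_{V_{t_{j-1}}^{-1}}\ge\frac{w_t}{\rho},\qquad \|z_t\|_{V_{t_j}^{-1}}<\frac{w_t}{2\rho}.\tag{6}$$
So $V_{t_{j-1}}^{-1/2}V_{t_j}V_{t_{j-1}}^{-1/2}\succeq I$ has an eigenvalue above 4, and $\det V_{t_j}>4\det V_{t_{j-1}}$. Every batch closed in step 6 contains a stale step. By (1), there are at most $\Gamma/2$ closing steps, so $N\le1+\Gamma/2$.

**Other steps.** Excluding its closing step, batch $j$ accumulates debt at most $C/(jL)$. These thresholds sum to at most $C$. Also, $\sum_t\alpha\tilde\sigma_t^2(x_t)\le\rho^2C$. By Lemma 4(d),
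$$\sum_{t\text{ not closing}}g_t\le C+2\rho^2C+8\rho^2C\le11\rho^2C.$$

Each closing step has regret at most 2, and $\Gamma\le C$. Lemma 4(b) gives
$$R_T\le\Gamma+11\rho^2C+\tfrac32\rho^2C\le13\rho^2C.$$

Lemma 4(c) gives $\psi_{t-1}(\mathcal A_t)\le\tilde\sigma_t^2(x_t)+g_t/\alpha$. Using $\psi\le1$ at closing steps,
$$\sum_t\psi_{t-1}(\mathcal A_t)\le\Gamma/2+\rho^2\Gamma+11\rho^2\Gamma\le13\rho^2\Gamma.\qquad∎$$

### B.2 Complexity analysis (Theorem 1)

Since $\sum_t\tilde\sigma_t^2(x_t)\le\rho^2\Gamma$, there are at most $\rho^2\Gamma+\Gamma/2$ resparsifications. Let $m=O(q\Gamma)$ be the largest dictionary size. Each resparsification costs $O(Tm^2)$. It computes the matrix $Z$ of past features in an orthonormal basis of the dictionary span, together with $Z^\top Z$ and $(I+Z^\top Z)^{-1}$. Each mean, variance or width then costs $O(m^2)$.

Within a batch, every vector passed to Check has the form $Zc$ with $c$ of dimension at most $m$, where $Z$ is the matrix at the start of the batch. We maintain $Z^\top\tilde y$ and $Z^\top(\nu_i-r_i)$, and accumulate repairs through their coefficients. A call costs $O(m^2+Lm)$ and a repair costs $O(m^2)$. Expanding the repairs and recomputing these vectors costs $O(LTm)$ per batch.

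There are at most $M$ calls and $LT$ repairs, which gives the stated total. ∎

### B.3 Batch analysis (Theorem 2, part 2)

Fix the run of Debt-UCB and suppose $N>n$. Its first $n$ batches were closed in step 6, so $n\le\Gamma/2$ and $t_n<T$. Set
$$K=200\rho^2\beta\,\varepsilon^{-3/2}\sqrt{\Gamma/n}\ge2.$$
The hypothesis on $C$ reads
$$C\ge8nLKR/\varepsilon,\tag{7}$$
and in particular $KR\le C$.

Run a policy attaining $(B,R)$ on $f/K$, with fresh randomness. Denote its choices by $x_t'$ and its law by $\mathbb P_0$. All quantities from the run of Debt-UCB are constants below. Gaps scale by $1/K$, so $\mathbb E_0\sum_t\Delta_t(x_t')\le KR$.

**Choosing a batch.** For $j\le n$, let $E_j$ be the event that the clairvoyant closes after none of the steps $t_{j-1}+1,\dots,t_j$. It closes at most $B-1$ times before step $T$ in expectation. Therefore $\sum_j\mathbb P_0(E_j)\ge\varepsilon n$, and at least $\varepsilon n/2$ indices satisfy $\mathbb P_0(E_j)\ge\varepsilon/2$.

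Define
$$P_j=V_{t_{j-1}}^{-1}-V_{t_j}^{-1},\qquad W_j=I+\mathbb E_0\sum_{t\le t_{j-1}}\phi(x_t')\phi(x_t')^\top.$$
Each $P_j$ is positive semidefinite and has finite rank. Telescoping gives
$$\sum_j\operatorname{tr}P_j\le\ln\det V_T,\qquad \sum_{j:\,t_{j-1}\ge t}P_j\preceq V_{t-1}^{-1}.$$
By Lemma 2,
$$\sum_{j\le n}\operatorname{tr}(P_jW_j)\le\frac\Gamma2+\mathbb E_0\sum_t\sigma_{t-1}^2(x_t')\le\frac\Gamma2+13\rho^2\Gamma+\frac{2KR}{\alpha}\le16\rho^2\Gamma.$$
We can therefore fix $j\le n$ with
$$\mathbb P_0(E_j)\ge\varepsilon/2,\qquad \operatorname{tr}(P_jW_j)\le32\rho^2\Gamma/(\varepsilon n).$$

**Choosing a direction.** Let $J$ be the set of stale steps of batch $j$, and let $\bar w=\sum_{t\in J}w_t$. The closing rule and Lemma 4(a) give
$$2\beta\bar w\ge\sum_{t\in J}g_t>\frac{C}{nL}.\tag{8}$$
By (6), $\|z_t\|_{P_j}^2\ge3w_t^2/(4\rho^2)$ for $t\in J$. For $\zeta\sim\mathcal N(0,P_j)$, it follows that
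$$\mathbb E\sum_{t\in J}|\langle\zeta,z_t\rangle|=\sqrt{2/\pi}\sum_{t\in J}\|z_t\|_{P_j}\ge\frac{2\bar w}{3\rho},\qquad \mathbb E\|\zeta\|_{W_j}\le\sqrt{\operatorname{tr}(P_jW_j)}.$$
Some nonzero $\zeta$ achieves at least the ratio of these two bounds. Rescaling it gives $v\in\mathcal H$ with
$$\sum_{t\in J}|\langle v,z_t\rangle|=5\beta\bar w,\qquad \|v\|_{W_j}\le43\rho^2\beta\sqrt{\frac{\Gamma}{\varepsilon n}}\le\frac{\varepsilon K}{4}.$$
Set $f_\pm=(f\pm v)/K$. Both functions lie in the unit ball, since $\|v\|\le\|v\|_{W_j}$.

**No choices suit both functions.** Let $\Delta_t^\pm$ be the gaps under $f_\pm$. For any $x\in\mathcal A_t$,
$$K\big(\Delta_t^+(x)+\Delta_t^-(x)\big)\ge\max_{\mathcal A_t}(f+v)+\max_{\mathcal A_t}(f-v)-2\max_{\mathcal A_t}f.$$
Evaluate the first two maxima at $x_t^\circ$ and $\hat x_t$, in the better of the two orders. By Lemma 4(a), the right side is at least $|\langle v,z_t\rangle|-3\beta w_t$. Thus any choices on $J$ have regrets under $f_+$ and $f_-$ that sum to at least $2\beta\bar w/K$.

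**The functions cannot be distinguished in time.** We change measure as in Gao et al. (2019). Let $Q_0,Q_+,Q_-$ be the laws of the clairvoyant's random seed and first $t_{j-1}$ feedback values under $f/K,f_+,f_-$. These variables determine $E_j$, and on $E_j$ they determine all its choices on $J$.

The chain rule gives
$$\mathrm{KL}(Q_0\|Q_\pm)\le\frac{\|v\|_{W_j}^2}{2K^2}\le\frac{\varepsilon^2}{32}.$$
By Pinsker's inequality, both total variation distances are at most $\varepsilon/8$. Hence
$$\int_{E_j}\min(dQ_+,dQ_-)\ge\frac\varepsilon2-2\cdot\frac\varepsilon8=\frac\varepsilon4.$$
Adding the expected regrets under $f_+$ and $f_-$, and using (8),
$$2R\ge\frac\varepsilon4\cdot\frac{2\beta\bar w}{K}>\frac{\varepsilon C}{4nLK}.$$
This contradicts (7). ∎

### B.4 Lower bound (Theorem 3)

The clairvoyant will have two advantages. It knows which coordinates will matter, and the sets are designed so that it can suffer a large error in only one stage. Notation in this subsection is local.

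**Parameters.** Let $p=B-1$ and $J=p\lceil4n/p\rceil\in[4n,5n]$. Set
$$m=J\Big\lceil\frac{\sqrt{dT}}J\Big\rceil,\qquad \ell=2\Big\lfloor\frac T{8J}\Big\rfloor,\qquad R=15m,$$
$$\kappa=\sqrt{\frac{6J\ln T}{m}},\qquad \tau=\frac{pm}{J\ell\kappa},\qquad h=\frac14\sqrt{\frac dm}.$$
We have $m=\Theta(\sqrt{dT})$, $J\ell=\Theta(T)$ and $\tau=O(d^{7/4}T^{-1/4})$. So for $T$ larger than a polynomial in $d$,
$$m+(2J+1)\ell\le T,\qquad 16p^6m\le J\ell,\qquad \tau(1+3p^2)\le1,\qquad (d+1)h^2\le1.$$

**The sequences.** Use the basis $e_0,\dots,e_d$. An instance is indexed by signs $\omega\in\{\pm1\}^d$ and an ordered list $I$ of $J$ distinct coordinates from $\{1,\dots,d\}$. The list is divided into $p$ equal *stages*.

The sequence opens with $m$ copies of $\{e_1,\dots,e_d\}$ and $\ell$ copies of $\{e_0\}$. Then, for each $i\in I$ in order, there is a *phase* of $\ell$ copies of
$$\big\{\tau\big(ue_i+(1-u^2)a\big):\ u\in\{-1,-1+\tfrac1p,\dots,1\},\ a\in\mathcal E\big\},$$
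followed by $\ell$ copies of $\{e_i\}$. Here $\mathcal E$ contains $0$ and the vectors $\pm2p^2(e_{i'}-\omega_{i'}e_0)$ for all $i'$ in earlier stages. Any remaining sets are $\{0\}$. All candidates have norm at most one.

**A clairvoyant policy.** Let the unknown function be any $\theta$ in the unit ball. The policy uses one batch for the opening and one per stage, for $B$ in total. In the opening it selects each $e_i$, $i\in I$, exactly $m/J$ times, obtaining averages $\hat\theta_i$. The singleton sets provide averages $\tilde\theta_i$ for $i\in I\cup\{0\}$.

Except with probability $2T^{-2}$, all these averages satisfy
$$|\hat\theta_i-\theta_i|\le\kappa,\qquad |\tilde\theta_i-\theta_i|\le\sqrt{6\ln T/\ell}\le\kappa/(4p^3).$$
The exceptional event contributes at most 1 to the expected regret. Outside it, the value of every $a\in\mathcal E$ is known within $\kappa/p$.

In the phase of $i$, let $\hat a\in\mathcal E$ have the largest estimated value, $\hat E\ge0$. Let $\check\theta_i$ be the point of $[\hat\theta_i-\kappa,\hat\theta_i+\kappa]$ nearest to $\omega_i\tilde\theta_0$. This interval contains $\theta_i$, so
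$$|\check\theta_i-\theta_i|\le\min\{2\kappa,\ |\theta_i-\omega_i\theta_0|+\kappa/p\}.$$
The policy selects $\hat a$ and a grid point $\hat u$ maximizing $u\check\theta_i+(1-u^2)\hat E$. Let $u^*$ maximize the same expression with $\theta_i$ in place of $\check\theta_i$. The regret per step is at most
$$\tau\big(2\kappa/p+|u^*-\hat u|\,|\check\theta_i-\theta_i|\big).$$

Call a stage *deviant* if one of its coordinates has $|\theta_i-\omega_i\theta_0|>\kappa/p$.

- As long as no stage has been deviant, including the current one, the regret per step is at most $6\tau\kappa/p$.
- In the first deviant stage, it is at most $6\tau\kappa$.
- Afterwards $\hat E\ge2p\kappa-\kappa/p\ge p\kappa$. The vertices of the two parabolas differ by at most $1/p$, so $|u^*-\hat u|\le2/p$. The regret per step is again at most $6\tau\kappa/p$.

Each stage has $J\ell/p$ phase steps. The expected regret is therefore at most $2m+12J\ell\tau\kappa/p+1\le15m$.

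**Online policies.** Draw $I$ and $\omega$ independently and uniformly, and let
$$f=h\Big(e_0+\sum_{i=1}^d\omega_ie_i\Big).$$
Every $a\in\mathcal E$ has value zero. The gap of a candidate in the phase of $i$ is $\tau h(1-u\omega_i)$.

Fix a position in the list, and let $i$ be its coordinate. Let $Z$ consist of the policy's seed, the list $I$, all signs except $\omega_i$, and all feedback values before this phase. The sets shown up to the end of the phase do not depend on $\omega_i$. Earlier feedback depends on it only through the $n_i$ selections of $e_i$ in the opening. The opening is independent of $I$, so $\mathbb En_i=m/d$.

Let $Q_\pm$ be the law of $Z$ given $\omega_i=\pm1$. Then $\mathrm{KL}(Q_\pm\|Q_\mp)=2h^2\,\mathbb E[n_i\mid\omega_i=\pm1]$. Averaging the two Pinsker bounds gives
$$\mathrm{TV}(Q_+,Q_-)^2\le h^2m/d=1/16.$$

Let $E$ be the event that the policy does not close during the first $\ell/2$ steps of the phase. The variable $Z$ determines $E$ and, on $E$, the choices in those steps. Their regrets under the two signs sum to $\tau h\ell$. The expected regret of the phase is thus at least $\frac12\tau h\ell\,(\mathbb P(E)-\frac14)$.

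Over the $J$ phases, the probabilities $\mathbb P(E)$ sum to at least $J-n\ge3J/4$. The average regret over instances is therefore at least
$$\frac{\tau h\ell J}{4}=\frac{pm}{16}\sqrt{\frac d{6J\ln T}}\ge\frac{B-1}{1400}\sqrt{\frac d{n\ln T}}\;R.\qquad∎$$

## C Proof from Section 4

Conditioning on the sets, Theorem 2 gives the regret bound and $N\le1+\Gamma/2$. It remains to prove the bound involving $S$.

**Debt and coverage.** Let $\tau=\mathrm{fb}(t)$. By Lemma 4(a), both $\hat x_t$ and $x_t^\circ$ have $\sigma_\tau^2\le\psi_\tau(\mathcal A_t)+6\beta w_t/\alpha$. Lemma 1(b) then gives
$$w_t^2\le4\rho^2\psi_\tau(\mathcal A_t)+24\rho^2\beta w_t/\alpha.$$
Solving for $w_t$ and using $g_t\le2\beta w_t$,
$$g_t\le4\rho\beta\sqrt{\psi_\tau(\mathcal A_t)}+48\rho^2\beta^2/\alpha.\tag{9}$$

**Concentration.** Define
$$\bar\psi_\tau^i=\mathbb E_{\mathcal A\sim\mathcal D_i}\psi_\tau(\mathcal A),\qquad \Lambda_i=\sum_{t:\,i(t)=i}\bar\psi_{t-1}^i.$$
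Any $Y\in[0,1]$ satisfies $\mathbb Ee^{-Y}\le e^{-\mathbb EY/2}$ and $\mathbb Ee^{Y}\le e^{2\mathbb EY}$. Apply the maximal inequality to the corresponding exponential supermartingales, with a union bound over $\tau$ for the second. Together with Lemma 2 and Jensen's inequality, this gives, except with further probability $2\delta$,
$$\sum_i\Lambda_i\le\Lambda:=26\rho^2\Gamma+2\ln(1/\delta),$$
$$\sum_{\tau<t\le\tau'}\sqrt{\psi_\tau(\mathcal A_t)}\le2\sum_{\tau<t\le\tau'}\sqrt{\bar\psi_\tau^{i(t)}}+\ln(T/\delta)\quad\text{for all }\tau<\tau'.\tag{10}$$

**Jumps.** Suppose source $i$ appears $T_i$ times in total, $n_{ij}$ times before batch $j$, and $m_{ij}$ times in batch $j$. Since $\psi_t$ is nonincreasing in $t$, we have $n_{ij}\bar\psi^i_{t_{j-1}}\le\Lambda_i$.

Say that $i$ *jumps* in batch $j$ if $m_{ij}>\sqrt{T_in_{ij}}$. After $r+1$ jumps, its count is at least $T_i^{1-2^{-r}}$. No jump is possible once the count reaches $T_i/2$. Each source therefore jumps at most $H=1+\lceil\log_2\log_2T\rceil$ times.

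Consider the batches in which $i$ appears without jumping, so that $n_{ij}\ge1$. Those with $m_{ij}\le n_{ij}$ contribute at most $3\sqrt{T_i}$ to $\sum_jm_{ij}/\sqrt{n_{ij}}$, by telescoping. At most $\log_2T$ have $m_{ij}>n_{ij}$, and each contributes at most $\sqrt{T_i}$. The sum is thus at most $L\sqrt{T_i}$.

By (9), (10) and Cauchy–Schwarz, the closed batches with no jump have total debt at most
$$8\rho\beta L\sqrt{\Lambda T}+2\rho\beta\Gamma\ln(T/\delta)+48\rho^2\beta^2\Gamma T/C=O\big(\beta L\ln(T/\delta)\sqrt{\Gamma T}\big).$$

If $N>2SH$, at least $SH$ of the first $2SH$ batches have no jump. Each has debt above $C/(2SHL)$, so their total exceeds $C/(2L)$. This contradicts the preceding bound when $c$ is large enough. ∎
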